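# ON THE SMALLEST ERRORS THAT CAN BE GUARANTEED IN CLASSIFYING AN INDIVIDUAL WITHOUT THE ASSUMPTION OF NORMALITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** An employer or a college that sorts applicants by $p$ test scores usually has the records of $N$ earlier applicants whose groups are known. Wald [1] studied the use of such records for two normal populations with a common covariance matrix. He wished to prescribe the probability of one kind of error, or to balance the two kinds by given weights, even when the samples are too small for the estimates to be treated as exact. Test scores, however, need not be normal, and their number may be a considerable fraction of $N$. We ask what can be guaranteed when the form of the populations is arbitrary and only their separation, in Mahalanobis' sense, is given.

The normal theory was carried further by Anderson, Sitgreaves and Das Gupta, and the effect of the ratio $p/N$ on the usual rule is well understood in that case [2]. For arbitrary populations with *known* means and covariances, the smallest guaranteed error was found by Chernoff and by Isii and Taga [3]. When the moments are unknown, the closest earlier result is the distribution-free regression bound of Forster and Warmuth [4]. For two groups it leads to an upper bound on the total error, in which the term in $p/N$ is twice the true one.

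We assume only finite second moments, and we measure separation with the pooled covariance matrix. Randomized rules are allowed, and probabilities of error are averaged over the samples. There are two main results.

The first concerns any number $k$ of groups. We give a rule in closed form, as easy to compute as a least squares fit, with an error bound that holds under random sampling for every $N$ and $p$ (Theorem 1). The bound is asymptotically the best possible (Theorem 2). Suppose in particular that the samples are of equal size, that $k\le p\le N$, and that the Pillai trace of the populations is at least $\Lambda$. Then the largest average probability of correct classification that any rule can guarantee is

$$\frac1k+\frac1k\Big(\Lambda-(k-1)\frac pN\Big)_+ +O\Big(\frac{\sqrt{p\log N}}N\Big).$$

The rule is built from the quantities $m_1,m_2,m_3$ of Wald's geometric interpretation. Their distribution is no longer available, but they have a positivity property that holds for every population.

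The second result answers Wald's question about the two kinds of error. For two groups, with sample proportions $\theta_1,\theta_2$ bounded away from zero and $2\le p\le N$, we find, to within $O(N^{-1/4})$, all pairs $(P_1,P_2)$ of error probabilities that can be guaranteed when the Mahalanobis distance is at least $\Delta$ (Theorem 3). The best pairs are mixtures of those of the two constant rules with points of the arc

$$\sqrt{\theta_1P_1-v}+\sqrt{\theta_2P_2-v}=\sqrt{p/N},\qquad v=\frac{\theta_1\theta_2}{1+\theta_1\theta_2\Delta^2}.$$

The rules used for the whole arc are not in closed form. They are defined by a linear system with exponentially many unknowns.

[1] A. WALD, "On a statistical problem arising in the classification of an individual into one of two groups," *Ann. Math. Statist.*, Vol. 15 (1944).

[2] T. W. ANDERSON, *Psychometrika*, Vol. 16 (1951); R. SITGREAVES, *Ann. Math. Statist.*, Vol. 23 (1952); S. DAS GUPTA, *Ann. Math. Statist.*, Vol. 36 (1965). The theory for $p$ proportional to $N$ goes back to Deev and Raudys; see C. WANG and B. JIANG, arXiv:1710.03136, for a recent treatment.

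[3] H. CHERNOFF, "A bound on the classification error for discriminating between populations with specified means and variances," Stanford technical report, 1970; K. ISII and Y. TAGA, *Ann. Statist.*, Vol. 6 (1978), pp. 132–141.

[4] J. FORSTER and M. K. WARMUTH, "Relative expected instantaneous loss bounds," *J. Comput. System Sci.*, Vol. 64 (2002). See also J. MOURTADA, T. VAŠKEVIČIUS and N. ZHIVOTOVSKIY, "Distribution-free robust linear regression," arXiv:2102.12919.

**2. Statement of the problem.** Let $\pi_1,\dots,\pi_k$ be unknown distributions on $\mathbb R^p$ with finite second moments. Independent samples of sizes $N_1,\dots,N_k$ are drawn from them. Put $N=\sum N_\nu$, $\theta_\nu=N_\nu/N$ and $\gamma=p/N$. A rule assigns a further independent observation $z$ to one of the groups, with probabilities that are measurable functions of $z$ and the samples. We denote by $P_\nu$ the probability of a wrong assignment when $z$ comes from $\pi_\nu$.

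Let $e_1,\dots,e_k$ be the coordinate vectors of $\mathbb R^k$. Choose the group $\nu$ with probability $\theta_\nu$, draw $X$ from $\pi_\nu$, and put $Y=e_\nu$. The overlap of the populations will be measured by

$$\rho=\min_f E\,|Y-f(X)|^2, \tag{1}$$

where $f$ runs over the affine maps from $\mathbb R^p$ to $\mathbb R^k$.

This quantity depends only on the first two moments. Let $\Sigma=\sum\theta_\nu\Sigma_\nu$ be the pooled covariance matrix, and suppose for the moment that it is non-singular. For two groups with means $\mu_1,\mu_2$, the usual regression formulas give

$$\rho=\frac{2\theta_1\theta_2}{1+\theta_1\theta_2\Delta^2},\qquad \Delta^2=(\mu_2-\mu_1)'\Sigma^{-1}(\mu_2-\mu_1). \tag{2}$$

For $k$ groups in equal proportions they give

$$\rho=\frac{k-1-\Lambda}{k},\qquad \Lambda=\operatorname{tr}B(B+\Sigma)^{-1}, \tag{3}$$

where $B$ is the covariance matrix between groups and $\Lambda$ is the Pillai trace. Definition (1) also covers the singular case.

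We denote by $\mathcal P(\rho_0)$ the class of all systems of populations with $\rho\le\rho_0$. The problem is to find how small the $P_\nu$ can be made throughout this class.

It is convenient to consider also *random sampling*, in which the data are $N$ independent copies of $(X,Y)$ and the $\theta_\nu$ are arbitrary probabilities. Lemma 4 will carry results from random sampling to fixed sample sizes.

**3. The statistic to be used for the classification.** In this section the sampling is random. Put $n=N+1$, and let the new individual be $(X_n,Y_n)$, with $Y_n$ unobserved. Let $L$ be the subspace of $\mathbb R^n$ spanned by the vector of ones and the $p$ vectors of scores. Let $H=\|h_{ij}\|$ be the orthogonal projection on $L$, and write

$$K=I-H,\qquad h_i=h_{ii},\qquad u_i=1-h_i .$$

The numbers $h_i,h_j,h_{ij}$ are Wald's $m_1,m_2,m_3$, formed for the space $L$ and the axes of the individuals $i$ and $j$. Since $H$ is a projection,

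$$\sum_ih_i\le p+1,\qquad h_{ij}^2\le h_ih_j,\qquad \sum_{j\ne i}h_{ij}^2=h_iu_i. \tag{4}$$

We use the polynomial

$$\varphi(h)=h-h^2+\tfrac23h^3$$

and its Taylor coefficients $\varphi_m=\varphi^{(m)}/m!$, which are $\varphi_1=1-2h+2h^2$, $\varphi_2=2h-1$ and $\varphi_3=\frac23$. Put

$$a(h)=1-h+\varphi(h),\qquad b(h)=(\tfrac32-h)\varphi(h),\qquad \beta(h)=h\big(1-\tfrac52h(1-h)\big),$$

and denote the values of these three functions at $h_i$ by $a_i,b_i,\beta_i$. For $i\ne j$ define

$$\kappa_{ij}=\sum_{m=1}^3h_{ij}^{2m+1}\varphi_m(h_i)\varphi_m(h_j),\qquad
l_{ij}=h_{ij}\big(a_i+\tfrac12b_i\varphi(h_j)\big)+\frac{\beta_i}{\beta_i+\beta_j}\,\kappa_{ij}. \tag{5}$$

The denominator is positive, because $h_i\ge1/n$. With $\bar e=(1/k,\dots,1/k)$, the statistic we propose is

$$S=\bar e+\sum_{j=1}^{N}l_{nj}(Y_j-\bar e). \tag{6}$$

The individual is assigned to $\pi_\nu$ with probability

$$\big(1-|e_\nu-S|^2\big)_+, \tag{7}$$

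and any probability that remains is given to the first group with the largest coordinate $S_\nu$. The numbers (7) add up to at most one. Indeed, the sum of $1-|e_\nu-S|^2=2S_\nu-|S|^2$ over any $r$ groups is at most $2\sqrt r\,|S|-r|S|^2\le1$.

If $l_{nj}$ were replaced by $h_{nj}$, then (6) would be the unregularized form of the predictor of Vovk and of Azoury and Warmuth [5]. The other terms in (5) are suggested by the following lemma.

LEMMA 1. *Let $Z_i=(X_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed. Let $c_0,\dots,c_r$ be square integrable functions with values in a Euclidean space, and put*

$$\zeta_i^{[m]}=\sum_{s=m}^r\binom sm c_s(Z_i)\,u_i^{\,s-m}.$$

*Then, for $i\ne j$,*

$$E\sum_{m=0}^r h_{ij}^{2m+1}\big\langle\zeta_i^{[m]},\zeta_j^{[m]}\big\rangle\ge0. \tag{8}$$

PROOF. Take $i=1$, $j=2$, and write $x_i=(1,X_i')'$. It is enough to prove (8) with $h_{ij}$ replaced by $x_i'(\lambda I+\sum_lx_lx_l')^{-1}x_j$, where $\lambda>0$. These numbers are bounded by one and tend to $h_{ij}$ as $\lambda\to0$, so dominated convergence applies.

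Condition on $Z_3,\dots,Z_n$. Put $C=\lambda I+\sum_{l\ge3}x_lx_l'$ and, for $i=1,2$,

$$\omega_i=(1+x_i'C^{-1}x_i)^{-1},\qquad \xi_i=\sqrt{\omega_i}\,C^{-1/2}x_i,\qquad \tau=\langle\xi_1,\xi_2\rangle .$$

Then $|\tau|<1$, and $(\omega_i,\xi_i)$ is a fixed function of $Z_i$. The leading $2\times2$ block of $I-H$ is the inverse of $I+\|x_i'C^{-1}x_j\|$. Hence

$$u_i=\frac{\omega_i}{1-\tau^2},\qquad h_{12}=\tau\sqrt{u_1u_2}. \tag{9}$$

Euler's transformation ${}_2F_1(s+1,t+1;1;x)=(1-x)^{-s-t-1}\,{}_2F_1(-s,-t;1;x)$ gives

$$\frac{\sum_m\binom sm\binom tm\tau^{2m}}{(1-\tau^2)^{s+t+1}}=\sum_{l=0}^\infty\binom{l+s}s\binom{l+t}t\tau^{2l}. \tag{10}$$

By (9) and (10), the sum in (8) equals

$$\sum_{l=0}^\infty\tau^{2l+1}\langle F_l(Z_1),F_l(Z_2)\rangle,\qquad F_l(Z_i)=\sum_s\binom{l+s}s\omega_i^{\,s+1/2}c_s(Z_i). \tag{11}$$

The same identity, with $|\tau|$ and $|c_s|$ in place of $\tau$ and $c_s$, bounds the series of absolute values by a constant multiple of $\sum_{s,t}|c_s(Z_1)||c_t(Z_2)|$. We may therefore integrate term by term. As $Z_1$ and $Z_2$ are independent with the same distribution, the $l$-th term has conditional expectation

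$$\big|E\{\xi_1^{\otimes(2l+1)}\otimes F_l(Z_1)\mid Z_3,\dots,Z_n\}\big|^2\ge0 .$$

This proves Lemma 1.

LEMMA 2. *For $0<h\le1$ and $u=1-h$, put*

$$A=a^2+\tfrac12b^2,\qquad M=A-\tfrac98\varphi^2-\frac uh\varphi^2+h-1 .$$

*Then $A<1$ and $M(1-A)\ge\frac14(\beta hu)^2$.*

PROOF. Write $r=1-\frac23h$ and $\chi=1-hr$. Then $\varphi=h\chi$, $a=1-h^2r$ and $b=\frac32rh\chi$, so that

$$1-A=h^2\big[2r-r^2(h^2+\tfrac98\chi^2)\big].$$

The function $h^2+\frac98\chi^2$ is convex, with values $\frac98$ at $0$ and $\frac32$ at $1$. Since $\frac13\le r\le1$, it follows that

$$1-A\ge h^2(2r-\tfrac32r^2)\ge\tfrac12h^2. \tag{12}$$

Next, $M=uh^2J$, where

$$J=\chi^2(1-\tfrac12h)-hr^2=u^5+\tfrac32u^4h+\tfrac23u^3h^2+\tfrac1{18}u^2h^3+\tfrac29uh^4+\tfrac19h^5 .$$

As $\beta/h=u^2-\frac12uh+h^2$, we obtain

$$2J-u(\beta/h)^2=u^5+u^2h\big(4u^2-\tfrac{11}{12}uh+\tfrac19h^2\big)+h^3\big(u^2-\tfrac59uh+\tfrac29h^2\big).$$

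Both quadratic forms are positive definite. Hence $M\ge\frac12u^2\beta^2$, and the lemma follows from (12).

LEMMA 3. *Let $(X_i,y_i)$ be independent and identically distributed, the $y_i$ being unit vectors. Put $s_i=\sum_{j\ne i}l_{ij}y_j$. Then, for every affine $f$,*

$$E|y_n-s_n|^2\le E|y_n-f(X_n)|^2+\frac{p+1}n. \tag{13}$$

PROOF. Put $\varepsilon_i=y_i-f(X_i)$, $\psi_i=\varphi(h_i)y_i$ and $\zeta_i=\varepsilon_i+\psi_i$. The matrix $K$ acts on such arrays through the index $i$, and we write $\|\zeta\|^2=\sum|\zeta_i|^2$.

The vector $\zeta_i$ is a cubic polynomial in $u_i$ whose coefficients are functions of $(X_i,y_i)$. In the notation of Lemma 1, $\zeta_i^{[0]}=\zeta_i$, and $\zeta_i^{[m]}=(-1)^m\varphi_m(h_i)y_i$ for $m\ge1$. That lemma therefore gives

$$E\|K\zeta\|^2=E\sum_iu_i|\zeta_i|^2-E\sum_{i\ne j}h_{ij}\langle\zeta_i,\zeta_j\rangle\le E\sum_iu_i|\zeta_i|^2+2E\sum_i\langle y_i,c_i\rangle, \tag{14}$$

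where now

$$c_i=\sum_{j\ne i}\frac{\beta_i}{\beta_i+\beta_j}\kappa_{ij}y_j .$$

By Cauchy's inequality,

$$u_i|\zeta_i|^2\le|\varepsilon_i|^2+\frac{u_i}{h_i}\varphi(h_i)^2. \tag{15}$$

Since $f$ is affine, $K\zeta=Ky+K\psi$. Since $K$ is a projection, it follows that

$$\|Ky+\psi\|^2+\tfrac12\|K\psi+\tfrac12\psi\|^2=\|K\zeta\|^2+\tfrac98\|\psi\|^2. \tag{16}$$

The $i$-th entries of the two arrays on the left are $a_iy_i-g_i$ and $b_iy_i-g_i^*$, where $g_i=\sum_{j\ne i}h_{ij}y_j$ and $g_i^*=\sum_{j\ne i}h_{ij}\psi_j$. Define

$$Q_i=|a_iy_i-g_i|^2+\tfrac12|b_iy_i-g_i^*|^2-\Big(\frac98+\frac{u_i}{h_i}\Big)\varphi(h_i)^2+h_i-2\langle y_i,c_i\rangle .$$

From (4) and (14)–(16) we obtain

$$E\sum_iQ_i\le nE|\varepsilon_n|^2+p+1. \tag{17}$$

The variables $|y_i-s_i|^2$ all have the same distribution, so it remains to show that $Q_i\ge|y_i-s_i|^2$. By (5), $s_i=a_ig_i+\frac12b_ig_i^*+c_i$. With $A$ and $M$ evaluated at $h_i$, we have

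$$Q_i-|y_i-s_i|^2=M+|g_i|^2+\tfrac12|g_i^*|^2-|s_i|^2\ \ge\ M-\frac{|c_i|^2}{1-A}. \tag{18}$$

The last step is Cauchy's inequality, applied with $a_i^2+\frac12b_i^2+(1-A)=1$.

To estimate $c_i$, write $\sigma=h(1-h)\le\frac14$ and note that

$$\varphi_1^2+\sigma\varphi_2^2+\sigma^2\varphi_3^2=1-3\sigma+\tfrac49\sigma^2\le\beta(h)/h .$$

By (4), $h_{ij}^2$ is at most each of $h_iu_i$, $h_ju_j$ and $h_ih_j$. Cauchy's inequality in (5) now gives

$$|\kappa_{ij}|\le|h_{ij}|^3\sqrt{\frac{\beta_i\beta_j}{h_ih_j}}\le\tfrac12h_{ij}^2(\beta_i+\beta_j).$$

Thus $|c_i|\le\frac12\beta_ih_iu_i$. By Lemma 2 the right side of (18) is non-negative, and Lemma 3 is proved.

THEOREM 1. *Under random sampling, for all $k\ge2$, $p$ and $N$, and all populations with finite second moments, the rule (6), (7) satisfies*

$$\sum_\nu\theta_\nu P_\nu\le\rho+\Big(1-\frac1k\Big)\frac{p+1}{N+1}. \tag{19}$$

PROOF. By (7), the probability of a wrong assignment, given $S$ and $Y_n$, is at most $|Y_n-S|^2$. Apply Lemma 3 to the unit vectors $y_i=(Y_i-\bar e)/\sqrt{1-1/k}$.

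The rule requires no knowledge of $\rho$ or of the $\theta_\nu$. It depends on the scores only through $L$, and so is invariant under non-singular affine transformations of them.

[5] V. VOVK, "Competitive on-line statistics," *Internat. Statist. Rev.*, Vol. 69 (2001); K. S. AZOURY and M. K. WARMUTH, *Machine Learning*, Vol. 43 (2001).

**4. Solution of the problem for the total probability of error.** We return to fixed sample sizes. From now on $k\le p\le N$, and we write

$$\delta=\frac{\sqrt{p\log N}}N,\qquad \theta_*=\min_\nu\theta_\nu .$$

The constants implied by the symbol $O$ depend only on $k$ and on a positive lower bound for $\theta_*$. We may therefore suppose that $N$ is large.

LEMMA 4. *Let $N'=\lfloor N-\sqrt{N\log N}/\theta_*\rfloor$. To any rule based on a random sample of size $N'$ there corresponds a rule based on the fixed samples whose error probabilities are larger by at most $kN^{-2}$. Moreover, $(p+1)/(N'+1)=\gamma+O(\delta)$.*

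PROOF. Draw $N'$ group indices independently with probabilities $\theta_\nu$, and attach to each the next unused observation from its group. If the samples were unlimited, this would produce a random sample. By Hoeffding's inequality, the probability that more than $N_\nu$ observations are required from $\pi_\nu$ is at most $N^{-2}$. If any sample runs out, we assign the individual to $\pi_1$. The last assertion follows from $p\le N$.

For the lower bound we use populations containing two kinds of individuals who cannot be classified. Those of the first kind have the same scores in every group. Those of the second kind add nothing to $\rho$, but there are too few of them in the samples to reveal the linear function that separates them. Put

$$q=p-k+1,\qquad g_0=\frac{(q-2\sqrt{q\log N})_+}N=\gamma+O(\delta).$$

LEMMA 5. *Let $\eta$ be a probability vector with positive entries. Suppose that $m\ge0$, $0\le g\le g_0$, and $(m+g)\eta_\nu\le\theta_\nu$ for all $\nu$. If $m(1-|\eta|^2)\le\rho_0$, every rule satisfies*

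$$\sup_{\mathcal P(\rho_0)}\sum_\nu\frac{\theta_\nu}{\eta_\nu}P_\nu\ge(k-1)(m+g-N^{-2}). \tag{20}$$

PROOF. Choose affinely independent points $t_1,\dots,t_k$ in $\mathbb R^{k-1}$ and put $\bar t=\sum\eta_\nu t_\nu$. Let $\Xi$ be a $(k-1)\times q$ matrix, and let $G$ be standard normal in $\mathbb R^q$. An observation from $\pi_\nu$ is defined to be

$$\begin{array}{ll}(0,\ \bar t\,)&\text{with probability } m\eta_\nu/\theta_\nu,\\ (G,\ t_\nu+\Xi G)&\text{with probability } g\eta_\nu/\theta_\nu,\\ (0,\ t_\nu)&\text{otherwise.}\end{array} \tag{21}$$

Let $f(G,t)$ be the vector of barycentric coordinates of $t-\Xi G$. It equals $\eta$ in the first case and $e_\nu$ in the other two. Hence $\rho\le m(1-|\eta|^2)$ for every $\Xi$.

If $z$ is of the first kind, the data have the same distribution whichever group it comes from. The $k$ conditional probabilities of error then add up to $k-1$, and this case contributes $(k-1)m$ to the sum in (20).

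Suppose that $g>0$ and that $z$ is of the second kind. The number of sample members of that kind is a sum of independent indicators with mean $Ng\le q-2\sqrt{q\log N}$. By Bernstein's inequality it is less than $q$, except with probability at most $N^{-2}$. Condition on the kinds of all observations, subject to this event, and on all the vectors $G$, including that of $z$. These vectors are almost surely linearly independent, so their Gram matrix $\Gamma$ is non-singular.

Now give $\Xi$ independent $N(0,\sigma^2)$ entries. The remaining coordinates of the observations of the second kind are jointly normal with covariance matrix $\sigma^2\Gamma\otimes I$. The group of $z$ affects only their mean, by an amount that does not depend on $\sigma$. As $\sigma\to\infty$, the total variation distances between the $k$ conditional distributions tend to zero. The sum of the $k$ conditional probabilities of error therefore tends to $k-1$.

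By bounded convergence, the lower limit of the average over $\Xi$ of the sum in (20) is at least $(k-1)\big(m+g(1-N^{-2})\big)$. This proves Lemma 5.

THEOREM 2. *Let $k\le p\le N$ and $\rho_0\ge0$, and let $R$ be the infimum over all rules of $\sup_{\mathcal P(\rho_0)}\sum\theta_\nu P_\nu$. If the samples are of equal size, then*

$$R=\min\Big\{1-\frac1k,\ \ \rho_0+\Big(1-\frac1k\Big)\gamma\Big\}+O(\delta). \tag{22}$$

*The same formula holds for unequal samples, provided that $\rho_0+(1-1/k)\gamma\le(k-1)\theta_*$. The second term of the minimum is attained, to within $O(\delta)$, by the rule (6), (7), applied as in Lemma 4.*

PROOF. The upper bound follows from Theorem 1, Lemma 4 and comparison with a random guess.

For the lower bound take $\eta=\bar e$ in Lemma 5. Start from $m=\rho_0/(1-1/k)$ and $g=g_0$, and decrease these numbers, if necessary, until $m+g\le k\theta_*$. On dividing (20) by $k$ we obtain

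$$R\ge\min\{(k-1)\theta_*,\ \rho_0+(1-1/k)g_0\}-N^{-2}.$$

This gives (22) in both cases.

With (3), formula (22) becomes the first formula of the introduction. Thus, for large equal samples, a fixed advantage over guessing can be guaranteed exactly when $p/N$ stays below $\Lambda/(k-1)$ by a fixed amount. For two groups the critical sample size is $p(1+4/\Delta^2)$.

For two groups in equal proportions, the populations (21) with $\eta=\bar e$ have equal covariance matrices. In that case (22) remains true if a common covariance matrix is assumed.

Lemma 3 extends to responses with $|y_i|\le1$. One appends the coordinate $\pm\sqrt{1-|y_i|^2}$ with an independent random sign, and observes that zero is the best prediction of this coordinate. The excess risk bound $2d/N$ of Forster and Warmuth, for regression with $d=p+1$ coefficients, is thereby replaced by $d/(N+1)$. Theorem 2 shows that no smaller constant is possible.

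**5. The errors of the two kinds in the case of two groups.** Let $k=2$ and $v=\rho/2$. To control $P_1$ and $P_2$ separately we need a bound for every pair of weights, and Lemma 3 does not give the sharp one when the weights are unequal. We proceed differently.

As in the one-inclusion method of Haussler, Littlestone and Warmuth, we deduce the existence of a rule from an inequality for the edges of the cube [6]. The inequality needed here concerns quadratic forms. We shall reduce it to the case of functions that are monotone in each variable.

Fix $0<w<1$. In Lemmas 6 and 7, expectations refer to independent variables that equal $1$ with probability $w$ and $0$ otherwise. For such a variable $y$ we write $\tilde y=y-w$. The difference of a function $F$ between $y_i=1$ and $y_i=0$ is denoted by $D_iF$, and $x_\pm=\max(\pm x,0)$.

LEMMA 6. *Let $F(y_1,\dots,y_n)$ take the values $0$ and $1$. There is a function $G$ of $2n$ variables $y_i^+,y_i^-$, also with values $0$ and $1$, which is non-decreasing in each $y_i^+$ and non-increasing in each $y_i^-$, and for which*

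$$E|D_i^\pm G|\le E(D_iF)_\pm,\qquad E[F\tilde y_i\tilde y_j]=E[G(\tilde y_i^++\tilde y_i^-)(\tilde y_j^++\tilde y_j^-)]\quad(i\ne j). \tag{23}$$

*Here $D_i^\pm$ is the difference in $y_i^\pm$.*

PROOF. We replace the variables one at a time. If $F_0,F_1$ are the sections of the current function at $y_i=0,1$, the next function is

$$F'=F_0+y_i^+(F_1-F_0)_+-y_i^-(F_1-F_0)_- .$$

Its differences in the new variables are $\pm(F_1-F_0)_\pm$. With the other variables fixed, $EF'=EF$ and $E[F'(\tilde y_i^++\tilde y_i^-)]=E[F\tilde y_i]$.

The four sections of $F'$ are $F_1$, $F_0$, $\max(F_0,F_1)$ and $\min(F_0,F_1)$, with probabilities $w^2$, $(1-w)^2$, $w(1-w)$ and $w(1-w)$. For the difference $D$ in any other variable,

$$(D\max(F_0,F_1))_\pm+(D\min(F_0,F_1))_\pm\le(DF_0)_\pm+(DF_1)_\pm ,$$

because arranging two pairs in the same order does not increase the sum of a convex function of their differences. Hence $E(DF')_\pm\le E(DF)_\pm$. In particular, any monotonicity already obtained is preserved. After $n$ steps we have the required function $G$.

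LEMMA 7. *Let $H$ be an orthogonal projection in $\mathbb R^n$ and let $K=I-H$. There are functions $d_i:\{0,1\}^n\to[0,1]$, with $d_i$ not depending on $y_i$, such that for every $y$*

$$\sum_i\big[w(1-y_i)d_i+(1-w)y_i(1-d_i)\big]=\tilde y'K\tilde y+w(1-w)\operatorname{tr}H. \tag{24}$$

PROOF. Put $\lambda_i=wu_i+(1-w)h_i$ and $Q(y)=\sum_{i\ne j}h_{ij}\tilde y_i\tilde y_j$. Since $\tilde y_i^2=w(1-w)+(1-2w)\tilde y_i$, equation (24) is equivalent to

$$\sum_i\tilde y_i(d_i-\lambda_i)=Q .$$

The possible left sides form a compact convex set of functions on the cube. By the separation theorem, it suffices to prove for every real function $F$ that

$$E[FQ]\le w(1-w)\sum_iE\big[(1-\lambda_i)(D_iF)_++\lambda_i(D_iF)_-\big]. \tag{25}$$

Neither side changes when a constant is added to $F$, and both sides are additive in the decomposition of $F$ into its upper level sets. We may therefore assume that $F$ takes only the values $0$ and $1$. Let $G$ be given by Lemma 6.

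For each variable $y_\alpha$ of $G$, put $t_\alpha=\tilde y_\alpha|D_\alpha G|$. We claim that for two distinct variables

$$E[G\tilde y_\alpha\tilde y_{\alpha'}]=E[(2G-1)t_\alpha t_{\alpha'}]. \tag{26}$$

Fix all the other variables and consider $G$ on the resulting square. If it depends on at most one of the two variables, both sides vanish. If it equals $1$ at just one vertex, then $t_\alpha t_{\alpha'}$ vanishes at the other three, and the two sides agree. If it equals $0$ at just one vertex, the same argument applies to $1-G$. The only remaining pattern, with equal values at opposite vertices and different values at adjacent ones, is excluded by monotonicity. This proves (26).

Let $T_i=t_i^++t_i^-$. By (23) and (26),

$$E[FQ]=E\Big[(2G-1)\sum_{i\ne j}h_{ij}T_iT_j\Big].$$

The inner sum lies between $-\sum h_iT_i^2$ and $\sum u_iT_i^2$, because $H$ and $K$ are positive semi-definite. Therefore

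$$E[FQ]\le\sum_i\big(u_iE[GT_i^2]+h_iE[(1-G)T_i^2]\big). \tag{27}$$

By monotonicity, $t_i^+\ne0$ implies $y_i^+=G$, and $t_i^-\ne0$ implies $y_i^-=1-G$. Thus $t_i^+t_i^-\le0$, and $T_i^2\le(t_i^+)^2+(t_i^-)^2$. Writing $I_i^\pm=E|D_i^\pm G|$, we find

$$E[GT_i^2]\le w(1-w)\big[(1-w)I_i^++wI_i^-\big],$$

$$E[(1-G)T_i^2]\le w(1-w)\big[wI_i^++(1-w)I_i^-\big].$$

Substitution in (27) and use of (23) give (25). Lemma 7 is proved.

Of the solutions of (24) we always take the one of least Euclidean norm. It is unique, so it commutes with permutations of the individuals, and it is a measurable function of $H$.

Consider now random sampling. Let $y_i$ be the indicator of $\pi_2$ and let $H$ be as in section 3. We call the $w$-*rule* the rule that assigns the $n$-th individual to $\pi_2$ with probability $d_n$. Since $L$ contains the vector of ones, $\tilde y'K\tilde y=y'Ky$. This is the residual sum of squares of $y$, and its expectation is at most $nv$. Taking expectations in (24), we see that the $w$-rule satisfies

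$$w\theta_1P_1+(1-w)\theta_2P_2\le v+w(1-w)\frac{p+1}{n}. \tag{28}$$

The division of this sum between the two errors may depend on the populations. To obtain a prescribed division, we let the data choose the weight. The argument uses the device of averaging over the last observations, with one direct and one reversed martingale [7].

LEMMA 8. *For fixed sample sizes and each $t\in[0,1]$, there is a rule such that, for every pair of populations,*

$$\theta_1P_1\le v+t^2\gamma+O(N^{-1/4}),\qquad\theta_2P_2\le v+(1-t)^2\gamma+O(N^{-1/4}). \tag{29}$$

PROOF. By Lemma 4 we may work with a random sample $Z_1,\dots,Z_{N'}$. Let $T=\lceil N^{3/4}\rceil$ and $J=\lceil N^{1/4}\rceil$. Let $n$ run over the last $T$ indices of the sample, and let $w$ run over the grid $j/(J+1)$, $j=1,\dots,J$. Denote by $d_{n,w}$ the probability with which the $w$-rule based on $Z_1,\dots,Z_{n-1}$ assigns $X_n$ to $\pi_2$. Define the observable errors

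$$L_1(w)=\frac1T\sum_n(1-y_n)d_{n,w},\qquad L_2(w)=\frac1T\sum_ny_n(1-d_{n,w}).$$

Let $L_\nu^*(w)$ be obtained from $L_\nu(w)$ by replacing the $n$-th term with its conditional expectation given $Z_1,\dots,Z_{n-1}$. Then $L_\nu^*(w)$ is the value of $\theta_\nu P_\nu$, given the sample, for the average $\bar d_w$ of these $T$ rules. By the orthogonality of martingale differences,

$$E\big(L_\nu(w)-L_\nu^*(w)\big)^2\le1/T. \tag{30}$$

Next let $\mathcal G_n$ be generated by the unordered collection $\{Z_1,\dots,Z_n\}$ and by $Z_{n+1},\dots,Z_{N'}$. The weighted error on the $n$-th observation is $\mathcal G_{n-1}$-measurable. Its conditional expectation given $\mathcal G_n$ is $1/n$ times the left side of (24), formed from the first $n$ observations. Let $V$ and $\bar\gamma$ be the averages over $n$ of $y'Ky/n$ and $(\operatorname{tr}H)/n$. By the orthogonality of reversed martingale differences,

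$$E\big(wL_1(w)+(1-w)L_2(w)-V-w(1-w)\bar\gamma\big)^2\le1/T. \tag{31}$$

Here $EV\le v$ and $\bar\gamma\le\gamma+O(N^{-1/4})$. If $D$ is the largest absolute value of the $3J$ differences in (30) and (31), then $ED\le\sqrt{3J/T}=O(N^{-1/4})$.

For every $s\in[0,1]$ we have $s(1-s)\le st^2+(1-s)(1-t)^2$. Taking the grid point $w$ nearest to $s$, we obtain

$$s\big(L_1(w)-t^2\gamma\big)+(1-s)\big(L_2(w)-(1-t)^2\gamma\big)\le V+D+O(N^{-1/4}).$$

Choose the probability distribution on the grid that minimizes the larger of the means of $L_1(w)-t^2\gamma$ and $L_2(w)-(1-t)^2\gamma$, breaking ties by least norm. By the minimax theorem, both means are at most $V+D+O(N^{-1/4})$. Our rule is the corresponding mixture of the $\bar d_w$. Replacing $L_\nu$ by $L_\nu^*$ costs at most $D$, and (29) follows on taking expectations.

THEOREM 3. *Let $k=2$, $2\le p\le N$ and $v_0\ge0$. Let $\mathcal C$ be the convex hull of the points $(\theta_1,0)$ and $(0,\theta_2)$ and of the arc*

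$$\big(v_0+t^2\gamma,\ \ v_0+(1-t)^2\gamma\big),\qquad0\le t\le1. \tag{32}$$

*For every $c\in\mathcal C$ there is a rule for which*

$$\sup_{\mathcal P(2v_0)}\theta_\nu P_\nu\le c_\nu+O(N^{-1/4})\qquad(\nu=1,2).$$

*Conversely, for every rule there is a point $c\in\mathcal C$ for which*

$$\sup_{\mathcal P(2v_0)}\theta_\nu P_\nu\ge c_\nu-O(\delta)\qquad(\nu=1,2).$$

PROOF. The first assertion follows by mixing the two constant rules with the rules of Lemma 8.

For the converse, note that the minimum of $wc_1+(1-w)c_2$ over $\mathcal C$ is

$$R(w)=\min\{w\theta_1,\ (1-w)\theta_2,\ v_0+w(1-w)\gamma\}. \tag{33}$$

Denote the two suprema by $r_1,r_2$. For $0<w<1$, apply Lemma 5 with $\eta=(1-w,w)$. Start from $m=v_0/(w(1-w))$ and $g=g_0$, and decrease these numbers, if necessary, until $w(1-w)(m+g)\le\min\{w\theta_1,(1-w)\theta_2\}$. On multiplying (20) by $w(1-w)$ we obtain

$$wr_1+(1-w)r_2\ge R(w)-O(\delta),$$

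uniformly in $w$. By continuity this holds also at $w=0$ and $w=1$. The minimax theorem now gives

$$\min_{c\in\mathcal C}\max_\nu(c_\nu-r_\nu)=\max_{0\le w\le1}\big[R(w)-wr_1-(1-w)r_2\big]\le O(\delta).$$

This proves the theorem.

Both of Wald's criteria can be read from the lower boundary of $\mathcal C$, up to the remainders stated. For a fixed size $\alpha>0$, the smallest $\theta_2P_2$ that can be guaranteed is the least value of $c_2$ with $c_1\le\theta_1\alpha$. The size can be held at or below $\alpha$ throughout the class by assigning the individual outright to $\pi_1$ with probability $O(N^{-1/4}/\alpha)$. For fixed weights $W_1,W_2$, the smallest common bound for the risks $W_1P_1$ and $W_2P_2$ is $\min_{c\in\mathcal C}\max_\nu W_\nu c_\nu/\theta_\nu$.

Three questions remain open. We have a rule in closed form only for the total probability of error, and not for the whole arc (32). For three or more groups we have not determined all the attainable vectors $(P_1,\dots,P_k)$. Finally, the upper bounds remain valid when the covariance matrices are assumed equal, but under that assumption we have proved them sharp only for the total error of two groups in equal proportions.

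[6] D. HAUSSLER, N. LITTLESTONE and M. K. WARMUTH, "Predicting {0,1}-functions on randomly drawn points," *Information and Computation*, Vol. 115 (1994). An edge inequality for classes of finite Vapnik–Chervonenkis dimension is used in a similar way by M. E. MATHIASEN, J. QIAN and N. ZHIVOTOVSKIY, "An optimal agnostic PAC algorithm," arXiv:2608.06363.

[7] I. ADEN-ALI, Y. CHERAPANAMJERI, A. SHETTY and N. ZHIVOTOVSKIY, "Optimal PAC bounds without uniform convergence," *Proc. IEEE Symposium on Foundations of Computer Science*, 2023.
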